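# A Stability Theorem for the Generalized Proximal Mapping of Nonconvex Functions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper, lower semicontinuous, convex function on a Banach space $X$, and let $\mathrm{Prox}^f_\varphi(\xi)$ be the set of minimizers of $\varphi+f-\xi$. Do the proximal points of $\varphi_n$ at $\xi_n$ converge when $\varphi_n\to\varphi$ and $\xi_n\to\xi$? Butnariu, Resmerita and Sabach proved such a result for Mosco convergent convex functions on a reflexive space, with $f$ a coercive Legendre function, under two further conditions. We allow $\varphi_n$ and $\varphi$ to be nonconvex and $X$ to be nonreflexive. We use a convergence relative to $f$ which their hypotheses imply, and we work on an open set $\Omega$ of vectors $\xi$ defined by an asymptotic lower bound on the perturbed problems. We prove that strong stability holds on $\Omega$ outside a $\sigma$-porous set, for all such data, if and only if $f$ has the Kadec property and the bounded parts of its level sets have the Radon–Nikodým property. The points of weak stability in $\Omega$ are determined exactly. In the original setting, coercivity and the two further conditions turn out to be superfluous.

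*2020 Mathematics Subject Classification.* Primary: 49J45, 49K40; Secondary: 46B22, 90C48.

*Key words and phrases.* Generalized proximal mapping, Kadec property, Mosco convergence, porous set, Radon–Nikodým property, slice convergence.

## 1. Introduction

Throughout, $X$ is a nonzero real Banach space with dual $X^*$, and $f:X\to(-\infty,+\infty]$ is a proper, lower semicontinuous, convex function, called the *kernel*, with conjugate $f^*$. The functions $\varphi_n:X\to(-\infty,+\infty]$ are arbitrary, while $\varphi:X\to(-\infty,+\infty]$ is always lower semicontinuous and satisfies $\operatorname{dom}\varphi\cap\operatorname{dom}f\neq\varnothing$. *Reflexivity of $X$ and convexity of $\varphi_n$ or $\varphi$ are assumed only where stated.*

**1.1 Some facts about kernels.** Put
$$\rho(x):=\max\{\|x\|,f(x)\},\qquad B_R:=\{x\in X:\rho(x)\le R\}\quad(R>0).$$
The function $\rho$ is convex, each $B_R$ is closed, bounded and convex, and $f$ is bounded on $B_R$.

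A *slice* of a nonempty bounded set $A\subset X$ is a set $\{a\in A:\langle\eta,a\rangle>\sup_A\eta-\beta\}$ with $\|\eta\|_*=1$ and $\beta>0$. A closed, bounded, convex set has the *Radon–Nikodým property* (RNP) if each of its nonempty subsets has slices of arbitrarily small diameter. The space $X$ has the RNP if its unit ball does. Weakly compact convex sets and separable dual spaces have the RNP (see [8]).

The kernel is *Kadec at* $x\in\operatorname{dom}f$ if $x_n\rightharpoonup x$ and $f(x_n)\to f(x)$ imply $\|x_n-x\|\to0$, where $\rightharpoonup$ denotes weak convergence. It is *Kadec* if this holds at every point of $\operatorname{dom}f$.

Some corollaries use the following condition.

(L) The set $\operatorname{int}\operatorname{dom}f$ is nonempty and equals $\operatorname{dom}\partial f$, and $f$ is Gâteaux differentiable on it.

On a reflexive space, $f$ is a *Legendre function* when both $f$ and $f^*$ satisfy (L). It is then strictly convex on $\operatorname{int}\operatorname{dom}f$, and $\operatorname{ran}\nabla f=\operatorname{int}\operatorname{dom}f^*$ (see [4]).

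Under (L), write $D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The kernel is *totally convex* [9] if $\nu_f(x,t):=\inf\{D_f(y,x):\|y-x\|=t\}$ is positive for all $x\in\operatorname{int}\operatorname{dom}f$ and $t>0$. By convexity,
$$D_f(y,x)\ge t^{-1}\nu_f(x,t)\,\|y-x\|\quad\text{whenever }\|y-x\|\ge t.\tag{1.1}$$
Hence a totally convex kernel is Kadec at each $x\in\operatorname{int}\operatorname{dom}f$, and $\nabla f(x)\in\operatorname{int}\operatorname{dom}f^*$.

**1.2 The proximal mapping of a nonconvex function.** We give $\mathbb R\times X^*$ the norm $|\lambda|+\|\xi\|_*$. For $p=(\lambda,\xi)$ with $\lambda>0$, define
$$L(p;x):=\varphi(x)+\lambda f(x)-\langle\xi,x\rangle,\qquad v(p):=\inf_{x\in X}L(p;x).$$
The functions $L_n$ and $v_n$ are defined in the same way from $\varphi_n$. For $\varepsilon\ge0$, put
$$\mathrm{Prox}^f_\varphi(\xi,\varepsilon):=\{x\in X:L(1,\xi;x)\le v(1,\xi)+\varepsilon<+\infty\}.$$
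The *generalized proximal mapping* is $\mathrm{Prox}^f_\varphi(\xi):=\mathrm{Prox}^f_\varphi(\xi,0)$. The *envelope* is $\mathrm{Env}^f_\varphi(\xi):=v(1,\xi)+f^*(\xi)$, for $\xi\in\operatorname{dom}f^*$. These definitions agree with those of [11], but now $\mathrm{Prox}^f_\varphi(\xi)$ may be empty or contain several points.

We denote by $W_\varphi$ the set of those $\xi$ for which there is $\hat x\in\mathrm{Prox}^f_\varphi(\xi)$ such that every minimizing sequence $\{z_k\}$ of $L(1,\xi;\cdot)$ satisfies $z_k\rightharpoonup\hat x$ and $f(z_k)\to f(\hat x)$. For such $\xi$ we have $\mathrm{Prox}^f_\varphi(\xi)=\{\hat x\}$.

**1.3 Stability of the proximal mapping: Earlier work.** We write M-$\lim\varphi_n=\varphi$, and speak of *Mosco convergence*, when the following hold:

(M1) $\liminf_k\varphi_{n_k}(x_k)\ge\varphi(x)$ whenever $x_k\rightharpoonup x$ and $n_1<n_2<\cdots$;

(M2) every $u\in X$ is the norm limit of a sequence $\{u_n\}$ with $\varphi_n(u_n)\to\varphi(u)$.

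For convex functions and the squared norm, Mosco stability of the proximal mapping is classical [1, Theorem 3.26]. Butnariu and Resmerita [10] treated Legendre kernels which are strongly coercive or uniformly convex on bounded sets, with convex $\varphi_n$ uniformly bounded from below.

Our starting point is the theorem of Butnariu, Resmerita and Sabach [11, Theorem 1]. There $X$ is reflexive, $f$ is a coercive Legendre function, M-$\lim\varphi_n=\varphi$, and $\xi_n\to\xi$ in $\operatorname{int}\operatorname{dom}f^*$. Each of $\varphi_n,\varphi$ is convex, lower semicontinuous, bounded from below on $\operatorname{dom}f$, and finite somewhere in $\operatorname{int}\operatorname{dom}f$. In addition, $\{\varphi_n^*(\xi_n)\}$ is bounded from above and one of the following holds:

(A) $\operatorname{dom}f$ is open;

(B) $f|_{\operatorname{dom}f}$ is continuous and $\operatorname{dom}\varphi_n\subset\operatorname{dom}f$ for all $n$.

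The conclusion is that the envelopes converge and that the proximal points converge weakly, and in norm if $f$ is totally convex.

For nonconvex functions on $\mathbb R^d$, convergence of Moreau envelopes and the cluster points of proximal points are treated in [20, Chapter 7]; for Bregman kernels see [16]. Beyond reflexive spaces, Borwein and Lewis [6] studied a fixed strictly convex Kadec objective with weakly compact level sets on varying convex sets. Attouch and Beer [2] related slice convergence of convex functions to graphical convergence of their subdifferentials.

For a single nonconvex function, Stegall's principle [21] gives well-posedness for generic linear perturbations under the RNP. Fabian and Revalski [13] obtained a principle with quadratic perturbations in reflexive spaces with Kadec norm. Porosity results for other classes of perturbations or of sets appear in [12] and [3].

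**1.4 Stability of the proximal mapping: The concept and the results.** Mosco convergence behaves poorly in nonreflexive spaces [5], so we isolate the properties that are needed. We say that $\{\varphi_n\}$ *converges to $\varphi$ relative to $f$* if the following hold:

(R1) $\liminf_n\inf_{x\in B_R}L_n(p;x)\ge v(p)$ for all $R>0$ and $p\in(0,\infty)\times X^*$;

(R2) every $u\in\operatorname{dom}\varphi\cap\operatorname{dom}f$ is the norm limit of a sequence $\{u_n\}$ with $f(u_n)\to f(u)$ and $\limsup_n\varphi_n(u_n)\le\varphi(u)$.

Constant sequences converge in this sense. By Lemma 1 below, so do Mosco convergent sequences of arbitrary functions on a reflexive space when (A) or (B) holds.

The lower bounds required in [10] and [11] are replaced by the condition $\xi\in\Omega$, where
$$D:=\operatorname{int}\{p\in(0,\infty)\times X^*:\liminf_n v_n(p)>-\infty\},\qquad\Omega:=\{\xi:(1,\xi)\in D\}.$$
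Both sets are open and convex. Lemma 2 shows that the hypotheses of either paper imply $\xi\in\Omega$.

Call $\{x_n\}$ a *proximal sequence at* $\xi$ if there are $\xi_n\to\xi$ and $\varepsilon_n\to0$, $\varepsilon_n\ge0$, such that $x_n\in\mathrm{Prox}^f_{\varphi_n}(\xi_n,\varepsilon_n)$ for all large $n$. The proximal mapping is *weakly stable* at $\xi\in\Omega$ if $\mathrm{Prox}^f_\varphi(\xi)$ is a singleton $\{\hat x\}$ and every proximal sequence at $\xi$ satisfies
$$x_n\rightharpoonup\hat x,\qquad f(x_n)\to f(\hat x),\qquad\varphi_n(x_n)\to\varphi(\hat x).\tag{1.2}$$
It is *strongly stable* at $\xi$ if, in addition, every such sequence converges in norm.

Two examples with $X=\mathbb R$ and $f(x)=x^2/2$ show what can be expected. If $\varphi_n$ vanishes except for $\varphi_n(n)=-n^3$, then M-$\lim\varphi_n=0$, but the proximal points escape to infinity. Thus some restriction like $\xi\in\Omega$ is needed. If $\varphi_n=\varphi$ is the indicator function of $\{-1,1\}$, stability fails at $0\in\Omega$. Thus an exceptional set must be allowed.

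A set $P\subset X^*$ is *porous* if there are $c,r_0>0$ such that, for all $\xi\in P$ and $r\in(0,r_0]$, some $\zeta$ satisfies $\|\zeta-\xi\|_*\le r$ and $\operatorname{dist}(\zeta,P)\ge cr$. A countable union of porous sets is *$\sigma$-porous*. Such a set is meager, and it is Lebesgue null in finite dimensions.

Theorem 1 shows that, under convergence relative to $f$, the points of weak stability in $\Omega$ are exactly those of $W_\varphi$. If the sets $B_R$ have the RNP and $f$ is Kadec, strong stability holds on $\Omega$ outside a $\sigma$-porous set. Theorem 2 shows that, if either condition on $f$ fails, strong stability can fail at every point.

Section 3 applies Theorem 1 to Mosco and slice convergence and recovers [11, Theorem 1] with fewer hypotheses. It also answers the question on protoresolvents of monotone operators raised in [11, Section 1.4], at all points where those protoresolvents are defined.

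## 2. A stability theorem and its converse

No weak compactness is available in the next theorem. Instead we compare difference quotients of $v_n$ and $v$, as in the classical theorem on convergence of subgradients [19, Theorem 24.5]. Varying $\xi$ gives weak convergence of the proximal points, and varying $\lambda$ gives convergence of their $f$-values. For part (iii) we adapt the construction of a nondentable set due to Bourgain [7], which is also used in the proof of Stegall's principle in [18, Chapter 5]. We combine it with the exhaustion argument of Montgomery [17].

**Theorem 1.** *Suppose that $\{\varphi_n\}$ converges to $\varphi$ relative to $f$. Then the following statements are true.*

*(i) If $\xi_n\to\xi\in\Omega$, then $v_n(1,\xi_n)\to v(1,\xi)\in\mathbb R$. If also $\xi\in\operatorname{int}\operatorname{dom}f^*$, then*
$$\lim_{n\to\infty}\mathrm{Env}^f_{\varphi_n}(\xi_n)=\mathrm{Env}^f_\varphi(\xi).$$

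*(ii) The proximal mapping is weakly stable at $\xi\in\Omega$ if and only if $\xi\in W_\varphi$. In that case it is strongly stable at $\xi$, provided that $f$ is Kadec at the point of $\mathrm{Prox}^f_\varphi(\xi)$.*

*(iii) If every $B_R$ has the RNP, then $\Omega\setminus W_\varphi$ is $\sigma$-porous.*

**Proof.** We first turn the pointwise lower bounds which define $D$ into a uniform one.

**Claim 1:** *For each $p\in D$ there are $r>0$ and $k\in\mathbb N$ such that, whenever $\|q-p\|\le r$, we have $q\in D$ and*
$$L_n(q;x)\ge r\max\{\|x\|,|f(x)|\}-k,\qquad x\in X,\ n\ge k.\tag{2.1}$$
*The same inequality holds with $L$ in place of $L_n$.*

Let $U\subset D$ be an open ball centered at $p$. The sets
$$E_k:=\{q\in U:v_n(q)\ge-k\text{ for all }n\ge k\}$$
are convex and relatively closed. They increase with $k$ and cover $U$. By Baire's theorem, some $E_k$ contains a closed ball, with center $q_0$ and radius $4r$, say. Increase $k$ so that $2p-q_0\in E_k$. By convexity, $E_k$ then contains the closed ball with center $p$ and radius $2r$.

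Thus, for $\|q-p\|\le r$, $n\ge k$, $x\in\operatorname{dom}f$ and $|\mu|+\|\eta\|_*\le r$,
$$L_n(q;x)+\mu f(x)-\langle\eta,x\rangle\ge-k.$$
Taking the infimum over $(\mu,\eta)$ gives (2.1). The inequality for $L$ follows by applying (2.1) to the sequences in (R2).

**Claim 2:** *If $p_n\to p\in D$, then $v_n(p_n)\to v(p)\in\mathbb R$.*

The number $v(p)$ is finite by Claim 1 and because $\operatorname{dom}\varphi$ meets $\operatorname{dom}f$. For $u$ and $\{u_n\}$ as in (R2),
$$\limsup_n v_n(p_n)\le\limsup_n L_n(p_n;u_n)\le L(p;u).$$
Hence $\limsup_n v_n(p_n)\le v(p)$. Together with (2.1), this shows that $v_n(p_n)$ is finite for large $n$.

Choose $y_n$ with $L_n(p_n;y_n)\le v_n(p_n)+1/n$. By (2.1), both $\|y_n\|$ and $|f(y_n)|$ are eventually bounded by some $R$. Therefore $L_n(p_n;y_n)-L_n(p;y_n)\to0$, and (R1) yields $\liminf_n v_n(p_n)\ge v(p)$. This proves Claim 2. Statement (i) follows, since $f^*$ is continuous on $\operatorname{int}\operatorname{dom}f^*$.

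**Claim 3:** *The proximal mapping is weakly stable at each $\xi\in\Omega\cap W_\varphi$.*

Let $\mathrm{Prox}^f_\varphi(\xi)=\{\hat x\}$, and let $\{x_n\}$ be a proximal sequence at $\xi$ with associated $\xi_n$ and $\varepsilon_n$. Put $p=(1,\xi)$ and $p_n=(1,\xi_n)$. Fix $h=(\mu,\eta)\in\mathbb R\times X^*$ and write $\ell(x):=\mu f(x)-\langle\eta,x\rangle$ for $x\in\operatorname{dom}f$.

For small $t>0$ we have $p+th\in D$. Choose $z_t$ with
$$L(p;z_t)+t\ell(z_t)=L(p+th;z_t)\le v(p+th)+t^2.\tag{2.2}$$
The right-hand side is at most $v(p)+t\ell(\hat x)+t^2$. By Claim 1, $\|z_t\|$ and $|f(z_t)|$ remain bounded as $t\downarrow0$, and so does $\ell(z_t)$. It follows that $L(p;z_t)\to v(p)$. Since $\xi\in W_\varphi$, we obtain
$$\lim_{t\downarrow0}\ell(z_t)=\ell(\hat x).\tag{2.3}$$

On the other hand, for large $n$,
$$v_n(p_n+th)\le L_n(p_n+th;x_n)\le v_n(p_n)+\varepsilon_n+t\ell(x_n).$$
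Using Claim 2, then (2.2) and $L(p;z_t)\ge v(p)$, we get
$$\liminf_n\ell(x_n)\ge\frac{v(p+th)-v(p)}{t}\ge\ell(z_t)-t.$$
By (2.3), $\liminf_n\ell(x_n)\ge\ell(\hat x)$. The same applies to $-h$, so $\ell(x_n)\to\ell(\hat x)$. As $h$ is arbitrary, $x_n\rightharpoonup\hat x$ and $f(x_n)\to f(\hat x)$. Finally,
$$\varphi_n(x_n)=L_n(p_n;x_n)-f(x_n)+\langle\xi_n,x_n\rangle\to v(p)-f(\hat x)+\langle\xi,\hat x\rangle=\varphi(\hat x).$$

**Claim 4:** *If the proximal mapping is weakly stable at $\xi\in\Omega$, then $\xi\in W_\varphi$.*

Let $\{z_k\}\subset\operatorname{dom}\varphi\cap\operatorname{dom}f$ be a minimizing sequence of $L(p;\cdot)$, where $p=(1,\xi)$. By (R2) there are $n_1<n_2<\cdots$ and points $y_k$ with
$$\|y_k-z_k\|\le\tfrac1k,\qquad|f(y_k)-f(z_k)|\le\tfrac1k,\qquad\varphi_{n_k}(y_k)\le\varphi(z_k)+\tfrac1k.$$
Claim 2 gives $L_{n_k}(p;y_k)-v_{n_k}(p)\to0$. Put $x_{n_k}=y_k$, and choose $x_n\in\mathrm{Prox}^f_{\varphi_n}(\xi,1/n)$ for the remaining large $n$. This is a proximal sequence at $\xi$, so (1.2) gives $z_k\rightharpoonup\hat x$ and $f(z_k)\to f(\hat x)$.

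Claims 3 and 4 and the definition of the Kadec property prove (ii).

We turn to (iii), and abbreviate $S(\xi,\alpha):=\mathrm{Prox}^f_\varphi(\xi,\alpha)$. First,
$$\xi\in\Omega\ \text{ and }\ \inf_{\alpha>0}\operatorname{diam}S(\xi,\alpha)=0\quad\Longrightarrow\quad\xi\in W_\varphi.\tag{2.4}$$
Indeed, all minimizing sequences $\{z_k\}$ then converge in norm to one point $\hat x$, which is a minimizer by lower semicontinuity. Since $\varphi(z_k)+f(z_k)\to\varphi(\hat x)+f(\hat x)$ and both functions are lower semicontinuous, $f(z_k)\to f(\hat x)$.

By Claim 1, each $S(\xi,1)$ with $\xi\in\Omega$ lies in some $B_R$. In view of (2.4), it suffices to prove, for fixed $R,\varepsilon>0$, that
$$N:=\{\xi\in\Omega:S(\xi,1)\subset B_R\text{ and }\operatorname{diam}S(\xi,\alpha)>\varepsilon\text{ for all }\alpha>0\}$$
is $\sigma$-porous. We shall use the inequality
$$\langle\xi'-\xi,x'-x\rangle\ge-\alpha-\alpha',\qquad x\in S(\xi,\alpha),\ x'\in S(\xi',\alpha').\tag{2.5}$$
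It is the sum of $L(1,\xi;x)\le L(1,\xi;x')+\alpha$ and $L(1,\xi';x')\le L(1,\xi';x)+\alpha'$. Put $\delta_k:=2^{-k}$.

**Claim 5:** *For every nonempty $F\subset N$ there are $k\in\mathbb N$ and an open set $V$ meeting $F$ with the following property: for all $\xi\in F\cap V$ and $r\in(0,1]$, some $\zeta$ satisfies $\|\zeta-\xi\|_*\le r$ and $\operatorname{dist}(\zeta,F)\ge\delta_kr$.*

Let $G_k$ be the set of pairs $(\xi,r)\in F\times(0,1]$ such that $\operatorname{dist}(\zeta,F)<\delta_kr$ whenever $\|\zeta-\xi\|_*\le r$. Suppose that the claim fails. Then, for every $k$, the first coordinates of the pairs in $G_k$ are dense in $F$. Define
$$A_k:=\bigcup_{(\xi,r)\in G_k}S(\xi,\delta_kr),\qquad M:=2R+2.$$
The $A_k$ are nonempty subsets of $B_R$. We show that, for all $x\in A_k$, $y\in X$ and $\|\eta\|_*=1$, there is $x'\in A_{k+1}$ with
$$\|x'-y\|>\varepsilon/2\quad\text{and}\quad\langle\eta,x'\rangle\ge\langle\eta,x\rangle-M\delta_k.\tag{2.6}$$

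Let $x\in S(\xi,\delta_kr)$ with $(\xi,r)\in G_k$. Since $\operatorname{dist}(\xi+r\eta,F)<\delta_kr$, density provides $(\xi',r')\in G_{k+1}$ with $\|\xi'-\xi-r\eta\|_*<\delta_kr$. Put $\alpha':=\min\{\delta_kr,\delta_{k+1}r'\}$. The set $S(\xi',\alpha')$ lies in $A_{k+1}$ and has diameter greater than $\varepsilon$, so it contains a point $x'$ with $\|x'-y\|>\varepsilon/2$. By (2.5),
$$r\langle\eta,x'-x\rangle\ge\langle\xi'-\xi,x'-x\rangle-2R\delta_kr\ge-M\delta_kr.$$
This proves (2.6).

In particular, $\sup_{A_k}\eta\le\sup_{A_{k+1}}\eta+M\delta_k$ whenever $\|\eta\|_*=1$. By the separation theorem, every point of $\operatorname{conv}A_k$ is at distance at most $M\delta_k$ from $\operatorname{conv}A_{k+1}$.

Let $A\subset B_R$ be the set of limits of norm convergent sequences $\{z_j\}$ with $z_j\in\operatorname{conv}A_j$ for all large $j$. Starting from $z_k=x\in A_k$, we can successively choose $z_{j+1}\in\operatorname{conv}A_{j+1}$ with $\|z_{j+1}-z_j\|\le2M\delta_j$. This sequence converges. Hence $A\ne\varnothing$ and
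$$\text{each }x\in A_k\text{ is within }4M\delta_k\text{ of a point of }A.\tag{2.7}$$

Since $B_R$ has the RNP, $A$ has a slice $T=\{a\in A:\langle\eta,a\rangle>s\}$, with $\|\eta\|_*=1$, of diameter less than $\varepsilon/4$. Take $y\in T$ and put $\gamma:=\langle\eta,y\rangle-s>0$. By the definition of $A$, for every large $k$ there is $x\in A_k$ with $\langle\eta,x\rangle>s+\gamma/2$. Take $x'$ as in (2.6), and use (2.7) to find $a\in A$ with $\|a-x'\|\le2M\delta_k$. Then
$$\langle\eta,a\rangle>s+\gamma/2-3M\delta_k,\qquad\|a-y\|>\varepsilon/2-2M\delta_k.$$
For large $k$ this gives $a\in T$ and $\|a-y\|>\varepsilon/4$, a contradiction. Claim 5 is proved.

**Claim 6:** *The set $N$ is $\sigma$-porous.*

We use transfinite recursion. As long as $F_\tau:=N\setminus\bigcup_{\tau'<\tau}V_{\tau'}$ is nonempty, let $k_\tau$ and $V_\tau$ be given by Claim 5 for $F=F_\tau$. Each step removes at least one point, so the sets $V_\tau$ eventually cover $N$. For $\xi\in N$, let $\tau(\xi)$ be the least index with $\xi\in V_{\tau(\xi)}$. Then $\xi\in F_{\tau(\xi)}$.

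Let $N_j$ consist of those $\xi\in N$ for which $k_{\tau(\xi)}\le j$ and $V_{\tau(\xi)}$ contains the open ball with center $\xi$ and radius $1/j$. Then $N=\bigcup_jN_j$. If $\xi,\xi'\in N_j$ and $\|\xi-\xi'\|_*<1/j$, then $\xi'\in V_{\tau(\xi)}$ and $\xi\in V_{\tau(\xi')}$. Hence $\tau(\xi)=\tau(\xi')$, and so $\xi'\in F_{\tau(\xi)}$.

Given $\xi\in N_j$ and $0<r\le1/(2j)$, Claim 5 supplies $\zeta$ with $\|\zeta-\xi\|_*\le r$ and $\operatorname{dist}(\zeta,F_{\tau(\xi)})\ge\delta_jr$. The points of $N_j\setminus F_{\tau(\xi)}$ are at distance at least $1/j-r\ge r$ from $\zeta$. Thus $\operatorname{dist}(\zeta,N_j)\ge\delta_jr$, and $N_j$ is porous. This proves Claim 6 and statement (iii). $\square$

Both conditions on the kernel are necessary. The first example in the next proof adapts a construction of Huff and Morris [15].

**Theorem 2.** *For any kernel $f$, the following statements are equivalent.*

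*(a) Every $B_R$ has the RNP and $f$ is Kadec.*

*(b) Whenever $\{\varphi_n\}$ converges to $\varphi$ relative to $f$, the proximal mapping is strongly stable on $\Omega$ outside a $\sigma$-porous set.*

*(c) Whenever $\{\varphi_n\}$ converges to $\varphi$ relative to $f$ and $\Omega=X^*$, the proximal mapping is strongly stable at some point.*

*The equivalence remains true if "strongly" is replaced by "weakly" and the Kadec property is deleted from (a).*

**Proof.** In both versions, Theorem 1 gives (a)$\Rightarrow$(b) and Baire's theorem gives (b)$\Rightarrow$(c). We show that (c) fails when (a) does.

*Case 1: Some $B_R$ lacks the RNP.* We construct $\varphi$ such that $\mathrm{Prox}^f_\varphi(\xi)$ is empty for every $\xi$. There are $\varepsilon>0$ and a nonempty subset of $B_R$ all of whose slices have diameter greater than $\varepsilon$. Its closed convex hull $K\subset B_R$ has the same property.

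No slice of $K$ can be covered by finitely many closed balls of radius $\varepsilon/4$. Suppose otherwise, and choose a slice $T=\{x\in K:\langle\eta,x\rangle>s-\gamma\}$, where $s=\sup_K\eta$, and such a cover $C_1,\dots,C_m$, with $m$ least possible over all slices. By minimality and the separation theorem, $K\setminus\bigcup_{i<m}C_i$ has dense convex hull in $K$. This set lies in the union of the closed convex sets $K\cap C_m$ and $K\setminus T$. Neither of these equals $K$, so both are nonempty, and the points
$$x=(1-t)x_0+tx_1,\qquad x_0\in K\cap C_m,\ x_1\in K\setminus T,\ t\in[0,1],$$
are dense in $K$. If such a point has $\langle\eta,x\rangle>s-\beta$, then $t<\beta/\gamma$. Hence the slice $\{x\in K:\langle\eta,x\rangle>s-\beta\}$ has diameter at most $\varepsilon/2+2(\beta/\gamma)\operatorname{diam}K$. For small $\beta$ this is a contradiction.

Consequently, removing finitely many such balls from $K$ leaves a set whose convex hull is dense in $K$. We can therefore choose nonempty finite sets $F_1,F_2,\ldots\subset K$ such that every $x\in F_1\cup\dots\cup F_m$ satisfies
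$$\operatorname{dist}(x,F_{m+1})>\varepsilon/4,\qquad\operatorname{dist}(x,\operatorname{conv}F_{m+1})\le1/m.$$
Put $\varphi:=1/m-f$ on $F_m$, for each $m$, and $\varphi:=+\infty$ elsewhere. The union of the $F_m$ has no accumulation points, so $\varphi$ is lower semicontinuous. Since $f$ is bounded on $B_R$, the constant sequence $\varphi_n=\varphi$ has $\Omega=X^*$.

Let $\xi\in X^*$ and $x\in F_j$. For each $m\ge j$ there is $x'\in F_{m+1}$ with $\langle\xi,x'\rangle\ge\langle\xi,x\rangle-\|\xi\|_*/m$. For large $m$,
$$L(1,\xi;x')\le\frac1{m+1}+\frac{\|\xi\|_*}{m}-\langle\xi,x\rangle<\frac1j-\langle\xi,x\rangle=L(1,\xi;x).$$
Thus $\mathrm{Prox}^f_\varphi(\xi)=\varnothing$, and even weak stability fails everywhere.

*Case 2: The kernel is not Kadec.* There are $\hat x,x_n\in\operatorname{dom}f$ with $x_n\rightharpoonup\hat x$, $f(x_n)\to f(\hat x)$ and $\inf_n\|x_n-\hat x\|>0$. Let $\varphi_n$ and $\varphi$ be the indicator functions of the segment $[\hat x,x_n]$ and of $\{\hat x\}$.

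Any sequence $y_n\in[\hat x,x_n]$ converges weakly to $\hat x$. It also has $f(y_n)\to f(\hat x)$, by convexity and weak lower semicontinuity. Hence $v_n(p)\to v(p)\in\mathbb R$ for every $p$. This gives (R1) and $\Omega=X^*$, while (R2) holds with $u_n=\hat x$. For every $\xi$ we have $L_n(1,\xi;x_n)-v_n(1,\xi)\to0$. So $\{x_n\}$ is a proximal sequence at $\xi$ which does not converge in norm. $\square$

## 3. Consequences for Mosco and slice convergence

To apply Theorem 1 we must verify (R1) and (R2) and locate $\Omega$. Besides (A) and (B), we consider the condition

(C) $\varphi$ is convex and $\operatorname{dom}\varphi\cap\operatorname{int}\operatorname{dom}f\ne\varnothing$.

In nonreflexive spaces, the following condition can take the place of (M1):

(S1) if $\psi:X\to\mathbb R$ is convex and bounded on bounded sets, and $\varphi+\psi\ge0$, then $\liminf_n\inf_B(\varphi_n+\psi)\ge0$ for every bounded set $B$.

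For proper, lower semicontinuous, convex functions, slice convergence amounts to (M2) for the functions and for their conjugates [2]. It implies (S1). Indeed, the sandwich theorem reduces (S1) to affine $\psi$, and that case follows from $\varphi_n\ge\eta_n-\varphi_n^*(\eta_n)$ and (M2) for the conjugates. Without convexity, (S1) holds, for instance, if $\varphi_n\ge\varphi$ or if $\varphi_n\to\varphi$ uniformly on bounded sets.

**Lemma 1.** *(i) If (M1) holds and every $B_R$ is weakly compact, then (R1) holds.*

*(ii) If (S1) holds, and either $f$ is bounded on bounded sets or (C) holds, then (R1) holds.*

*(iii) If (M2) and one of (A), (B), (C) hold, then (R2) holds.*

**Proof.** (i) If (R1) fails, there are $c<v(p)$, indices $n_1<n_2<\cdots$ and $x_k\in B_R$ with $L_{n_k}(p;x_k)\le c$. By the Eberlein–Šmulian theorem we may assume that $x_k\rightharpoonup x$. Then (M1) and weak lower semicontinuity of $f$ give $L(p;x)\le c$, which is impossible.

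(ii) Let $p=(\lambda,\xi)$. We may assume that $v(p)$ is finite. Then $g:=\lambda f-\xi-v(p)$ satisfies $\varphi+g\ge0$. If $f$ is bounded on bounded sets, apply (S1) to $\psi=g$. Under (C), $g$ is continuous at a point of $\operatorname{dom}\varphi$, so the sandwich theorem gives a continuous affine $\psi$ with $-\varphi\le\psi\le g$. Apply (S1) to this $\psi$.

(iii) Let $u\in\operatorname{dom}\varphi\cap\operatorname{dom}f$ and take $\{u_n\}$ from (M2). If $u\in\operatorname{int}\operatorname{dom}f$, then $f(u_n)\to f(u)$ by continuity. This settles (A). Under (B), $u_n\in\operatorname{dom}\varphi_n\subset\operatorname{dom}f$ for large $n$, and again $f(u_n)\to f(u)$.

Now assume (C). Let $\Gamma\subset X\times\mathbb R^2$ be the set of limits of sequences $(y_n,f(y_n),s_n)$ with $\varphi_n(y_n)\le s_n$ for large $n$. As a lower limit of sets, $\Gamma$ is closed. By the above, it contains $(y,f(y),s)$ whenever $y\in\operatorname{int}\operatorname{dom}f$ and $\varphi(y)\le s$. Take $w\in\operatorname{dom}\varphi\cap\operatorname{int}\operatorname{dom}f$ and put $w_t=(1-t)u+tw$. For $0<t\le1$,
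$$\big(w_t,\ f(w_t),\ (1-t)\varphi(u)+t\varphi(w)\big)\in\Gamma.$$
As $t\downarrow0$, convexity and lower semicontinuity give $f(w_t)\to f(u)$. Hence $(u,f(u),\varphi(u))\in\Gamma$, which is (R2). $\square$

**Lemma 2.** *Suppose that $\{\varphi_n\}$ converges to $\varphi$ relative to $f$, and let $\eta\in X^*$. Then $\eta+\operatorname{int}\operatorname{dom}f^*\subset\Omega$ in each of the following cases:*

*(i) there are $\eta_n\to\eta$ and $d\in\mathbb R$ such that $\varphi_n\ge\eta_n-d$ on $\operatorname{dom}f$ for all large $n$;*

*(ii) the functions $\varphi_n$ are convex and $\varphi-\eta$ is bounded from below on $\operatorname{dom}f$.*

**Proof.** Let $\zeta_0\in\operatorname{int}\operatorname{dom}f^*$. The number $\inf(\lambda f-\zeta)=-\lambda f^*(\zeta/\lambda)$ is finite for $(\lambda,\zeta)$ near $(1,\zeta_0)$. Claim 1, applied to the zero function, gives $\theta,c>0$ such that
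$$\lambda f-\zeta\ge\theta\rho-c\tag{3.1}$$
for all $(\lambda,\zeta)$ in a neighborhood of $(1,\zeta_0)$. It suffices to show that $\liminf_n v_n(\lambda,\eta+\zeta)>-\infty$ for each such pair.

In case (i), (3.1) gives $v_n(\lambda,\eta+\zeta)\ge-c-d$ for all large $n$, since eventually $\|\eta_n-\eta\|_*\le\theta$.

In case (ii), put $p'=(\lambda/2,\eta+\zeta/2)$ and $g_n=L_n(p';\cdot)$. The functions $g_n$ are convex, and $v(p')>-\infty$ by (3.1). By (R2) there are $a,b>0$ and points $u_n$ with $\rho(u_n)\le a$ and $g_n(u_n)\le b$ for large $n$. Choose $\beta>0$ with $b-\beta<v(p')$, and put $R=2\beta/\theta$. By (R1), $g_n\ge b-\beta$ on $B_{a+R}$ for large $n$.

If $R<\rho(x)<\infty$ and $t=R/\rho(x)$, then $(1-t)u_n+tx\in B_{a+R}$. Hence $b-\beta\le(1-t)b+tg_n(x)$, that is, $g_n(x)\ge b-\theta\rho(x)/2$. It follows that $g_n\ge b-\beta-\theta\rho/2$ on all of $\operatorname{dom}f$. By (3.1),
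$$L_n(\lambda,\eta+\zeta;\cdot)=g_n+\tfrac12(\lambda f-\zeta)\ge b-\beta-c/2$$
for all large $n$. $\square$

Case (i) with $\eta_n=0$ is the uniform lower bound of [10]. With $\eta_n=\xi_n$ it covers the bound on $\varphi_n^*(\xi_n)$ used in [11], because a coercive kernel has $0\in\operatorname{int}\operatorname{dom}f^*$. Neither requires convexity of $\varphi_n$. We can now state the Mosco form of Theorem 1.

**Corollary 1.** *Suppose that every $B_R$ is weakly compact, as is the case when $X$ is reflexive. Suppose that M-$\lim\varphi_n=\varphi$ and that (R2) holds, as is the case under any of (A), (B), (C). Then the conclusions of Theorem 1(i) hold, and so do the following.*

*(i) Every proximal sequence at $\xi\in\Omega$ has a weakly convergent subsequence, and the limit of each such subsequence lies in $\mathrm{Prox}^f_\varphi(\xi)$. Weak stability holds at $\xi$ if and only if this set is a singleton $\{\hat x\}$. The stability is then strong if $f$ is Kadec at $\hat x$.*

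*(ii) The set of $\xi\in\Omega$ at which weak stability fails is $\sigma$-porous. If $X^*$ is separable, it is also covered by countably many Lipschitz hypersurfaces.*

*(iii) Let $X$ be reflexive, let $f$ be a Legendre function, and assume (C). Then stability holds at every $\xi\in\Omega$: weakly in general, and strongly if $f$ is totally convex. If, moreover, the $\varphi_n$ are convex and $\varphi$ is bounded from below on $\operatorname{dom}f$, then $\operatorname{int}\operatorname{dom}f^*\subset\Omega$.*

**Proof.** Theorem 1 applies by Lemma 1.

(i) By Claims 1 and 2, a proximal sequence $\{x_n\}$ eventually lies in some $B_R$. So each of its subsequences has a weakly convergent subsequence. If $x_{n_k}\rightharpoonup x$, Claim 2 gives
$$\varphi_{n_k}(x_{n_k})+f(x_{n_k})\to v(1,\xi)+\langle\xi,x\rangle\le\varphi(x)+f(x).$$
The two terms on the left have lower limits at least $\varphi(x)$ and $f(x)$, respectively. Therefore equality holds, $x\in\mathrm{Prox}^f_\varphi(\xi)$, and the two terms converge to $\varphi(x)$ and $f(x)$. If $\mathrm{Prox}^f_\varphi(\xi)$ is a singleton, (1.2) follows for the whole sequence. The remaining assertions follow from the definitions.

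(ii) Weakly compact convex sets have the RNP, so Theorem 1 gives the first assertion. The function $-v(1,\cdot)$ is convex and continuous on $\Omega$, and every point of $\mathrm{Prox}^f_\varphi(\xi)$ is a subgradient of it at $\xi$. By (i), weak stability holds wherever this function is Gâteaux differentiable. By Zajíček's theorem [22], a continuous convex function on an open convex subset of a separable Banach space is Gâteaux differentiable outside countably many Lipschitz hypersurfaces.

(iii) By (i) and (C), $\mathrm{Prox}^f_\varphi(\xi)$ is nonempty and convex. By the sum rule $\partial(f+\varphi)=\partial f+\partial\varphi$, it lies in $\operatorname{dom}\partial f=\operatorname{int}\operatorname{dom}f$, where $f$ is strictly convex. Hence it is a singleton, and (i) and (1.1) apply. The last assertion is Lemma 2(ii) with $\eta=0$. $\square$

Part (iii) contains [11, Theorem 1] without coercivity, without (A) or (B), and without the bound on $\varphi_n^*(\xi_n)$.

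Parts (i) and (ii) also reach kernels whose domain has empty interior. An example is the entropy $f(x)=\int_0^1x\log x$ on $L^1(0,1)$, which is Kadec and has weakly compact level sets [6]. Here (R2) holds whenever $\varphi_n\to\varphi$ pointwise on $\operatorname{dom}f$.

Weak compactness cannot be dropped from Corollary 1 (compare [5]). Suppose that $\{y_n\}\subset B_R$ has no weakly convergent subsequence, and let $u\in B_R$ differ from every $y_n$. Put $\varphi_n(u+t(y_n-u))=-ct$ for $t\in[0,1]$, and $\varphi_n=+\infty$ elsewhere. A sequence $u+t_k(y_{n_k}-u)$ converges weakly only if $t_k\to0$. Hence $\{\varphi_n\}$ Mosco converges to the indicator function of $\{u\}$. Also (R2) holds and $\Omega=X^*$. Yet $v_n(1,0)\le R-c<v(1,0)$ when $c$ is large.

Our next result covers the exceptional points as well. After discarding countably many multiples of the kernel, every proximal point of $\varphi$ is a norm limit of exact proximal points of the $\varphi_n$.

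**Corollary 2.** *Let $X$ be separable and reflexive, and let $f$ be totally convex and satisfy (L) and (A). Suppose that the $\varphi_n$ are weakly lower semicontinuous and uniformly bounded from below, and that M-$\lim\varphi_n=\varphi$. Then, for all but countably many $\lambda>0$, the following holds at every $\xi\in\operatorname{int}\operatorname{dom}(\lambda f)^*$. A point $x$ belongs to $\mathrm{Prox}^{\lambda f}_\varphi(\xi)$ if and only if there are $\xi_n\to\xi$ and $x_n\to x$ with $x_n\in\mathrm{Prox}^{\lambda f}_{\varphi_n}(\xi_n)$ for all large $n$.*

**Proof.** We apply the preceding results to the kernel $\lambda f$. By Lemma 2(i), its set $\Omega$ contains $\operatorname{int}\operatorname{dom}(\lambda f)^*$. The "if" part follows from Corollary 1(i).

For $\mu>0$, let $H_\mu$ be the set of triples $(y,\nabla f(y),\eta)$, with $y\in\operatorname{dom}\varphi\cap\operatorname{dom}f$ and $\eta\in X^*$, such that
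$$\varphi(z)-\langle\eta,z\rangle+\mu D_f(z,y)\ge\varphi(y)-\langle\eta,y\rangle,\qquad z\in X.$$
This says that $y\in\mathrm{Prox}^{\mu f}_\varphi(\eta+\mu\nabla f(y))$. For each member $U$ of a countable base of $X\times X^*\times X^*$, discard the number $\inf\{\mu:H_\mu\cap U\ne\varnothing\}$. For every remaining $\lambda$, the set $H_\lambda$ lies in the closure of $\bigcup_{\mu<\lambda}H_\mu$.

Let $x\in\mathrm{Prox}^{\lambda f}_\varphi(\xi)$. Then $(x,\nabla f(x),\xi-\lambda\nabla f(x))\in H_\lambda$ is the limit of triples $(y_k,\nabla f(y_k),\eta_k)\in H_{\mu_k}$ with $\mu_k<\lambda$. The vectors $\zeta_k:=\eta_k+\lambda\nabla f(y_k)$ converge to $\xi$, so we may assume that they lie in $\Omega$. Since $(\lambda-\mu_k)D_f(z,y_k)>0$ for $z\ne y_k$, we have $\mathrm{Prox}^{\lambda f}_\varphi(\zeta_k)=\{y_k\}$.

For fixed $k$ and large $n$, the set $\mathrm{Prox}^{\lambda f}_{\varphi_n}(\zeta_k)$ is nonempty, by Claims 1 and 2, reflexivity and weak lower semicontinuity. By Corollary 1(i), its points converge in norm to $y_k$ as $n\to\infty$. Thus $(\zeta_k,y_k)$ belongs to the lower limit of the graphs of $\mathrm{Prox}^{\lambda f}_{\varphi_n}$. That lower limit is closed, so it contains $(\xi,x)$. $\square$

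Exceptional values of $\lambda$ do occur. On $\mathbb R$, take $f(x)=x^2/2$, and let $\varphi_n=-(1+1/n)f$ on $[-1,1]$ and $\varphi_n=+\infty$ elsewhere. All proximal points of $\varphi_n$ lie in $\{-1,1\}$, whereas $\mathrm{Prox}^f_\varphi(0)=[-1,1]$.

We now drop weak compactness. Part (i) below applies, for instance, to $f=\frac12\|\cdot\|^2$ on $\ell^1$. Part (ii) shows that the RNP is not needed when the limit is convex and the kernel is totally convex.

**Corollary 3.** *Suppose that (S1) and (M2) hold.*

*(i) If $X$ has the RNP and $f$ is Kadec and bounded on bounded sets, then the proximal mapping is strongly stable on $\Omega$ outside a $\sigma$-porous set.*

*(ii) Let $X$ be any Banach space, let $f$ be totally convex and satisfy (L), and assume (C). Then the set of points of strong stability is $\Omega\cap\operatorname{ran}(\nabla f+\partial\varphi)$, and it is a dense $G_\delta$ subset of $\Omega$.*

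**Proof.** In both cases Lemma 1 gives convergence relative to $f$. Statement (i) is then contained in Theorem 1.

For (ii), put $Q:=\Omega\cap\operatorname{ran}(\nabla f+\partial\varphi)$. Let $O_m$ be the set of $\xi\in\Omega$ such that $\operatorname{diam}S(\xi,\alpha)<1/m$ for some $\alpha>0$. If $\xi\in\nabla f(\hat x)+\partial\varphi(\hat x)$, then
$$L(1,\xi;x)-L(1,\xi;\hat x)\ge D_f(x,\hat x),\qquad x\in X.$$
By (1.1), (2.4) and the sum rule, in this order,
$$Q\subset\bigcap_mO_m\subset\Omega\cap W_\varphi\subset Q.$$
Since $f$ is Kadec on $\operatorname{int}\operatorname{dom}f$, Theorem 1(ii) identifies $Q$ as the set of points of strong stability.

Each $O_m$ is open. Indeed, $v(1,\cdot)$ is continuous on $\Omega$, and by Claim 1 the sets $S(\xi',\alpha/2)$ are uniformly bounded for $\xi'$ near $\xi\in\Omega$. Hence $S(\xi',\alpha/2)\subset S(\xi,\alpha)$ when $\xi'$ is close enough to $\xi$. Finally, by the Brøndsted–Rockafellar theorem (see [18]), $\operatorname{ran}\partial(f+\varphi)$ is dense in $\operatorname{dom}(f+\varphi)^*$, which contains the open set $\Omega$. $\square$

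We close with the question from [11, Section 1.4]: do the protoresolvents $(\nabla f+A_n)^{-1}$ converge when maximal monotone operators $A_n$ converge graphically? For the duality mapping, see [1] and [14]. The usual monotonicity inequality reduces the general question to the stability of approximate proximal points of the zero function.

**Corollary 4.** *Let $f$ satisfy (L). Let $A_n,A:X\to2^{X^*}$ be monotone, and suppose that each point of the graph of $A$ is the norm limit of a sequence $(u_n,a_n)$ with $a_n\in A_nu_n$. Suppose that $\xi_n\to\xi$, $x_n\in(\nabla f+A_n)^{-1}(\xi_n)$ and $\hat x\in(\nabla f+A)^{-1}(\xi)$. If $X$ is reflexive and $f$ is a Legendre function, then $x_n\rightharpoonup\hat x$. If $f$ is totally convex, then $\|x_n-\hat x\|\to0$ in any Banach space $X$.*

**Proof.** Put $\eta:=\nabla f(\hat x)$. In both cases $\eta\in\operatorname{int}\operatorname{dom}f^*$. Choose $(u_n,a_n)\to(\hat x,\xi-\eta)$ with $a_n\in A_nu_n$. Then $\eta_n:=\xi_n-a_n\to\eta$. Convexity of $f$ and monotonicity of $A_n$ give, for large $n$,
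$$f(x_n)-f(u_n)\le\langle\nabla f(x_n),x_n-u_n\rangle\le\langle\eta_n,x_n-u_n\rangle.$$
Therefore
$$f(x_n)-\langle\eta_n,x_n\rangle+f^*(\eta_n)\le f(u_n)-\langle\eta_n,u_n\rangle+f^*(\eta_n).$$
The right-hand side tends to $0$, because $f$ is continuous at $\hat x$ and $f^*$ is continuous at $\eta$. Thus $\{x_n\}$ is a proximal sequence at $\eta$ for $\varphi_n=\varphi=0$, and $\eta\in\Omega$ by Lemma 2. The two conclusions follow from Corollary 1(iii) and Corollary 3(ii), respectively. $\square$

## References

[1] Attouch, H.: Variational Convergence for Functions and Operators, *Pitman*, Boston, 1984.

[2] Attouch, H. and Beer, G.: On the convergence of subdifferentials of convex functions, *Arch. Math.* **60** (1993), 389–400.

[3] Bachir, M.: A strong Bishop–Phelps property and a new class of Banach spaces with the property (A) of Lindenstrauss, arXiv:2304.12611.

[4] Bauschke, H.H., Borwein, J.M. and Combettes, P.L.: Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces, *Commun. Contemp. Math.* **3** (2001), 615–647.

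[5] Beer, G. and Borwein, J.M.: Mosco convergence and reflexivity, *Proc. Amer. Math. Soc.* **109** (1990), 427–436.

[6] Borwein, J.M. and Lewis, A.S.: Strong rotundity and optimization, *SIAM J. Optim.* **4** (1994), 146–158.

[7] Bourgain, J.: On dentability and the Bishop–Phelps property, *Israel J. Math.* **28** (1977), 265–271.

[8] Bourgin, R.D.: Geometric Aspects of Convex Sets with the Radon–Nikodým Property, Lecture Notes in Math. 993, *Springer*, Berlin, 1983.

[9] Butnariu, D. and Iusem, A.N.: Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization, *Kluwer*, Dordrecht, 2000.

[10] Butnariu, D. and Resmerita, E.: Mosco stability of proximal mappings in reflexive Banach spaces, *J. Nonlinear Convex Anal.* **8** (2007), 1–10.

[11] Butnariu, D., Resmerita, E. and Sabach, S.: A Mosco stability theorem for the generalized proximal mapping, in: "Nonlinear Analysis and Optimization I", Contemp. Math. 513, pp. 99–110, *Amer. Math. Soc.*, Providence, 2010.

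[12] Deville, R. and Revalski, J.P.: Porosity of ill-posed problems, *Proc. Amer. Math. Soc.* **128** (2000), 1117–1124.

[13] Fabian, M. and Revalski, J.P.: A variational principle in reflexive spaces with Kadec–Klee norm, *J. Convex Anal.* **16** (2009), 211–226.

[14] García, Y. and Lassonde, M.: Limits of sequences of maximal monotone operators, arXiv:1101.5574.

[15] Huff, R.E. and Morris, P.D.: Geometric characterizations of the Radon–Nikodym property in Banach spaces, *Studia Math.* **56** (1976), 157–164.

[16] Kan, C. and Song, W.: The Moreau envelope function and proximal mapping in the sense of the Bregman distance, *Nonlinear Anal.* **75** (2012), 1385–1399.

[17] Montgomery, D.: Non-separable metric spaces, *Fund. Math.* **25** (1935), 527–533.

[18] Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Math. 1364, *Springer*, Berlin, 1993.

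[19] Rockafellar, R.T.: Convex Analysis, *Princeton University Press*, Princeton, 1970.

[20] Rockafellar, R.T. and Wets, R.J.-B.: Variational Analysis, *Springer*, Berlin, 1998.

[21] Stegall, C.: Optimization of functions on certain subsets of Banach spaces, *Math. Ann.* **236** (1978), 171–176.

[22] Zajíček, L.: On the differentiation of convex functions in finite and infinite dimensional spaces, *Czechoslovak Math. J.* **29** (1979), 340–348.
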